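\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\cM}{\mathcal M}

\theoremstyle{definition}
\newtheorem{DE}{Definition}[section]
\newtheorem{AS}[DE]{Assumption}
\theoremstyle{plain}
\newtheorem{LE}[DE]{Lemma}
\newtheorem{THM}[DE]{Theorem}

\begin{document}
\title{Solving structured convex QPs with indicators\\ by dividing budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorem of Bienstock and Chen for
convex quadratic problems whose blocks of variables are switched on and off by
indicators. A shift turns each constraint into a budget to be divided among the
blocks, and the best division is found by two elementary operations on tables.
Our algorithm solves no more convex subproblems than the original one. We also
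show that the count of subproblems printed in the original statement must be
corrected.
\end{abstract}

\section{Introduction}

Let $n$ real variables $x$ be divided into nonempty \emph{blocks}
$B_1,\dots,B_{|B|}$. Block $B_i$ has the subvector $x[i]$ and a binary indicator
$z_i$, and $z_i=0$ forces $x[i]=0$. Thus $y_i=(x[i],z_i)$ ranges over
$Y_i=\{0\}\cup\big([0,1]^{B_i}\times\{1\}\big)$. For $0\le r\le m$ put
\[
f^r_i(y_i)\ =\ x[i]^TQ^r_i\,x[i]\ +\ \sum_{j\in B_i}\big(d^r_jx_j^2+c^r_jx_j\big)\ +\ v^r_iz_i,
\qquad Q^r_i\succeq0,\quad d^r\ge0 .
\]
Bienstock and Chen \cite{BC} study the problem
\begin{subequations}\label{eq:qib}
\begin{align}
[QIB]:\quad \min\ & \sum_i f^0_i(y_i)\\
\text{s.t.}\ & \sum_i f^r_i(y_i)\ \le\ p_r,\qquad 1\le r\le m,\label{eq:rows}\\
& y_i\in Y_i,\qquad 1\le i\le |B|.
\end{align}
\end{subequations}
A constraint \eqref{eq:rows} that involves $x$ is \emph{mixed-integer}. The
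others are \emph{combinatorial}, and must have all $v^r_i\in\{0,1,-1\}$. Sparsity
is measured as follows.

\begin{DE}\label{def:incidence}{\bf Incidence.}
Let $\|f^r_i\|$ be the sum of the absolute values of the entries of $Q^r_i$, of
the $d^r_j$ and $c^r_j$ with $j\in B_i$, and of $v^r_i$. Constraint $r$ and block
$B_i$ are \emph{incident} if $\|f^r_i\|>0$. We write $\bB^r$ for the set of blocks
incident with $r$, $K_i$ for the set of constraints incident with $B_i$, and
$\cM_i$ for the mixed-integer members of $K_i$.
\end{DE}

\begin{DE}{\bf Constraint-block intersection graph.}
This is the graph $G$ on $\{1,\dots,m\}$ obtained by making each $K_i$ a clique.
\end{DE}

Let $\omega$ be the treewidth of $G$, let $m_c$ be the number of combinatorial
constraints, and let $\kappa$ be the largest $|\bB^r|$ among them ($\kappa=1$ if
$m_c=0$). A constraint with $\bB^r=\emptyset$ can be checked and deleted, so we
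suppose there is none. The bounds $0\le x_j\le1$ and the next assumption are the
conventions of \cite{BC}.

\begin{AS}\label{as}
(i) Each mixed-integer constraint is scaled so that $\sum_i\|f^r_i\|=1$.
(ii) The input includes the sets $K_i$ and a tree-decomposition of $G$ of width
$\omega$ with $O(m)$ nodes.
\end{AS}

Time is counted in arithmetic operations. A vector is \emph{superoptimal} if no
feasible solution has a smaller objective value. We prove the main theorem of
\cite{BC}:

\begin{THM}\label{thm:main}
For $0<\epsilon<1$, there is an algorithm that either proves QIB infeasible or
finds $y\in\prod_iY_i$ that (a) is superoptimal, (b) satisfies the combinatorial
constraints, and (c) violates no mixed-integer constraint by more than
$\max_r|\bB^r|\,\epsilon$. It takes time
\begin{equation}\label{eq:time}
O\big((n+m)\,(2/\epsilon)^{2\omega+2}\,\kappa^{2\min\{m_c,\,\omega+1\}}\big),
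\end{equation}
with an absolute implied constant, and in addition solves at most
\begin{equation}\label{eq:calls}
\sum_i\big(\lfloor1/\epsilon\rfloor+1\big)^{|\cM_i|}\ \le\ |B|\,(2/\epsilon)^{\omega+1}
\end{equation}
convex QCQPs. Each of these is the restriction of QIB to one block, with new
right-hand sides, and has at most $\omega+1$ rows.
\end{THM}

One item differs from \cite[Theorem 1.4]{BC}, where the number of QCQPs is
printed as $O(2|B|/\epsilon)$. Our count \eqref{eq:calls} is at most
$2|B|/\epsilon$ when all $|\cM_i|\le1$, but in general the printed expression
lacks an exponent. The algorithm of \cite{BC} itself solves
$(2\lceil1/\epsilon\rceil)^{|\cM_i|}$ QCQPs for block $B_i$ (see Definition 3.1
and Lemma 3.13 there), at least as many as ours. Moreover, the printed count
cannot be attained:

\begin{LE}\label{le:lower}
No deterministic algorithm with guarantees (a)--(c) makes $O(|B|/\epsilon)$ calls
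to a solver for single-block restrictions and spends time \eqref{eq:time} outside
the solver. This holds even for $m=37$, and hence for bounded $\omega$.
\end{LE}

The only earlier proof of Theorem \ref{thm:main} known to us is the one in
\cite{BC}. From it we keep the idea of placing the contributions of each block on
a grid and solving one QCQP per grid point. That proof then rebuilds the
tree-decomposition in a normal form, bounds signed partial sums over subtrees,
defines a subproblem with four families of constraints for every subtree and
state, and derives recurrences between consistent states (items 3.7--3.12 there).
We first make all contributions nonnegative. Partial sums are then bounded by the
right-hand sides, both types of constraint become budgets, and merging two blocks
gives a problem of the same form. So no subtree problems are needed, and the
tree-decomposition is used as given, only to order the merges.

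The ingredients have a long history. Shifting each class of items to be
nonnegative is standard for multiple-choice knapsack; see, e.g.,
\cite[Section 4]{Vaughn}. Cunningham and Geelen \cite{CG} use nonnegativity to
bound the states of a dynamic program for integer programs of bounded
branch-width (see also \cite{FPRS}), and \cite{GOR} treats integer programs of
bounded incidence treewidth. Combining tables and eliminating coordinates is the
pattern of nonserial dynamic programming \cite{BB} and bucket elimination
\cite{Dechter}. Lemma \ref{le:lower} is a resisting-oracle argument in the style
of \cite{NY}. For an exact algorithm under different assumptions, based on the
treewidth of the Hessian, see \cite{BFGK}. Our proofs invoke no result from these
works or from \cite{BC}.

Section \ref{sec:tw} recalls tree-decompositions, and Section \ref{sec:example}
shows the shift on an example. Section \ref{sec:alg} proves Theorem
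\ref{thm:main}. Section \ref{sec:lower}, which that proof does not use,
establishes Lemma \ref{le:lower}. Section \ref{sec:glossary} lists the notation.

\subsection{Tree-decompositions and treewidth}\label{sec:tw}

\begin{DE}{\bf Tree-decomposition, treewidth.}
A \emph{tree-decomposition} of $G$ is a tree $T$ with a \emph{bag}
$X_t\subseteq V(G)$ at each node $t$, such that every edge of $G$ lies in some
bag, and the nodes whose bags contain any given vertex form a nonempty subtree.
Its \emph{width} is $\max_t|X_t|-1$. The least possible width is the
\emph{treewidth} of $G$.
\end{DE}

For fixed $\omega$, a decomposition as in Assumption \ref{as} can be found in
linear time \cite{Bodlaender}. We root $T$ at any node.

\medskip
\noindent{\bf Comment.} It is well known that every clique $K$ lies in a bag, and
such a bag is easy to find. Let $\mathrm{top}(r)$ be the highest node whose bag
contains $r$, and choose $r\in K$ with $t=\mathrm{top}(r)$ deepest. Any $r'\in K$
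shares some bag $X_u$ with $r$. Then $t$ is on the path from $u$ up to
$\mathrm{top}(r')$, so $r'\in X_t$. In particular $|K_i|\le\omega+1$.

\section{Example: cardinality-constrained portfolio optimization}\label{sec:example}

Take singleton blocks, a separable objective, and the constraints
$\frac1n\sum_jx_j=\beta$ and $\sum_jz_j\le N$, where $0\le\beta\le1$ and $N\le n$.
In the form QIB the equation becomes two inequalities, one of them with negative
terms. Writing that one in terms of $1-x_j$ gives
\[
\sum_j\frac{x_j}{n\epsilon}\ \le\ \frac{\beta}{\epsilon},\qquad
\sum_j\frac{1-x_j}{n\epsilon}\ \le\ \frac{1-\beta}{\epsilon},\qquad
\sum_jz_j\ \le\ N .
\]
Every term is now nonnegative. After rounding down, we have three budgets, of
$\lfloor\beta/\epsilon\rfloor$, $\lfloor(1-\beta)/\epsilon\rfloor$ and $N$ units,
to divide among the assets. This is a knapsack problem, which can be solved by
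adding one asset at a time. The general algorithm does the same, except that it
also discards each budget once it has been divided.

\section{Algorithm}\label{sec:alg}

Let $a^r_i$ be the sum of the absolute values of the negative numbers among
$c^r_j$ $(j\in B_i)$ and $v^r_i$. Adding $a^r_i$ to $f^r_i$ replaces each linear
term $c\,\xi$ with $c<0$ by $|c|(1-\xi)$. The quadratic terms are nonnegative and
all variables lie in $[0,1]$, so
\begin{equation}\label{eq:shift}
0\ \le\ f^r_i+a^r_i\ \le\ \|f^r_i\|\qquad\text{on }Y_i .
\end{equation}
Let $(\sigma_r,w_r)=(\epsilon,1/\epsilon)$ if $r$ is mixed-integer and
$(\sigma_r,w_r)=(1,\kappa)$ if $r$ is combinatorial, and set
\[
g^r_i=\frac{f^r_i+a^r_i}{\sigma_r},\qquad
q_r=\frac{p_r+\sum_ia^r_i}{\sigma_r},\qquad
b_r=\big\lfloor\min\{q_r,w_r\}\big\rfloor .
\]
Constraint $r$ now reads $\sum_ig^r_i(y_i)\le q_r$. By \eqref{eq:shift} and
Assumption \ref{as}, its terms are nonnegative and their sum never exceeds $w_r$.
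If some $q_r<0$ we report infeasibility. So assume that every \emph{budget} $b_r$
is nonnegative.

\begin{DE}\label{def:table}
A {\bf table} with {\bf scope} $K\subseteq\{1,\dots,m\}$ is a function, with
values in $\bR\cup\{+\infty\}$, on the integer vectors $0\le k\le b$ that vanish
outside $K$. (Only the coordinates in $K$ are stored.) An {\bf allocation} for a
family of tables $(F_i)$ is a choice of arguments $(k^i)$ with
$\sum_ik^i_r=b_r$ for every $r$ that lies in some scope. Its {\bf cost} is
$\sum_iF_i(k^i)$.
\end{DE}

Give block $B_i$ the following table, with scope $K_i$:
\begin{equation}\label{eq:table}
F_i(k)=\min\big\{f^0_i(y_i)\ :\ y_i\in Y_i,\ \ g^r_i(y_i)\le k_r+1\ \ (r\in\cM_i),\ \
g^r_i(y_i)\le k_r\ \ (r\in K_i\setminus\cM_i)\big\},
\end{equation}
where $\min\emptyset=+\infty$. The candidate $y_i=0$ is tested directly. For
$z_i=1$ the combinatorial conditions are also tested directly, and what remains is
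the convex QCQP on block $B_i$ with rows $f^r_i\le\epsilon(k_r+1)-a^r_i$,
$r\in\cM_i$. It depends only on $(k_r:r\in\cM_i)$, and $0\le k_r\le1/\epsilon$ for
these $r$. This gives the count \eqref{eq:calls}.

\begin{LE}\label{le:round}
(i) For every feasible solution $y$ of QIB there is an allocation whose cost is at
most the objective value of $y$. (ii) For every allocation of finite cost, the
minimizers in \eqref{eq:table} form a vector $y$ that satisfies (b) and (c) and
whose objective value is that cost.
\end{LE}

\begin{proof}
(i) Put $k^i_r=\lfloor g^r_i(y_i)\rfloor\ge0$. Then $y_i$ meets the conditions in
\eqref{eq:table}, because $g^r_i$ is integer-valued for combinatorial $r$. The
integer $\sum_ik^i_r$ is at most $\min\{q_r,w_r\}$, hence at most $b_r$. Give the
remainder of $b_r$ to any block in $\bB^r$; this only relaxes \eqref{eq:table}.

(ii) Sum the conditions in \eqref{eq:table} over $\bB^r$. This gives
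$\sum_ig^r_i(y_i)\le b_r\le q_r$ for combinatorial $r$, and
$\sum_ig^r_i(y_i)\le q_r+|\bB^r|$ for mixed-integer $r$. Multiply by $\sigma_r$.
\end{proof}

So it suffices to find a minimum-cost allocation. If its cost is infinite then QIB
is infeasible, and otherwise it yields a vector satisfying (a)--(c).

\subsection{Dynamic programming algorithm for the minimum-cost allocation problem}

We shrink the family of tables by two operations.

\medskip
\noindent{\bf Merge.} Replace two tables $F,F'$, with scopes $K,K'$, by the table
\[
k\ \mapsto\ \min\{F(u)+F'(u')\ :\ u+u'=k\}
\]
with scope $K\cup K'$. This preserves the minimum cost: the conditions on an
allocation involve $u$ and $u'$ only through their sum, and $u+u'\le b$ because
all the other arguments are nonnegative.

\medskip
\noindent{\bf Fix.} If $r$ lies in the scope of exactly one table, substitute
$k_r=b_r$ in that table and remove $r$ from its scope. This preserves the minimum
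cost, since every allocation gives that table all of $b_r$.

\medskip
The next lemma completes the proof of Theorem \ref{thm:main}.

\begin{LE}\label{le:dp}
Given the solutions of the QCQPs, a minimum-cost allocation can be found in time
\eqref{eq:time}.
\end{LE}

\begin{proof}
Place each $F_i$ at a node whose bag contains $K_i$. Visit the nodes of $T$,
children before parents. At a node $t$ that holds any tables, merge them all, fix
every $r$ in the resulting scope that is not in the parent's bag, and move the
table to the parent. At the root, merge and then fix the whole scope.

The scope of a table always lies in the bag of the node that holds it. Hence each
fix is legal: the constraint $r$ occurs only in bags at or below $t$, and the
nodes below $t$ have been emptied. At the end one table with empty scope is left,
and its only entry is the minimum cost. We store a minimizer with each merged
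entry, and recover an allocation by undoing the operations.

There are $|B|-1<n$ merges and $m$ fixes. A merge at $t$ runs through pairs
$u,u'\ge0$ supported in $X_t$ with $u+u'\le b$. Since $b_r\le w_r$ and $w_r\ge1$,
the number of such pairs is at most
\[
\prod_{r\in X_t}\frac{(b_r+1)(b_r+2)}2\ \le\ \prod_{r\in X_t}3w_r^2\ \le\
3^{\omega+1}\,\epsilon^{-2\omega-2}\,\kappa^{2\min\{m_c,\,\omega+1\}}\ =:\ P .
\]
No table has more than $P$ entries. Each pair or entry takes $O(\omega+1)$
operations, including the entries of the initial tables. Computing the $a^r_i$ and
$b_r$, placing the tables and comparing scopes with bags takes
$O((n+m)(\omega+1)^2)$ operations. The total is $O((n+m)(\omega+1)^2P)$, which is
within \eqref{eq:time} because $(\omega+1)^2\,3^{\omega+1}=O(4^{\omega+1})$.
\end{proof}

\section{Lower bound on the number of QCQPs}\label{sec:lower}

Here we prove Lemma \ref{le:lower}. The model is the following. Reading an input
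coefficient takes one unit of time. A call names a block, the value of its
indicator, and arbitrary right-hand sides. The solver reports infeasibility or
returns an optimal solution and its value, and the algorithm must be correct
whichever optimal solution is returned. The argument uses the fact that
\eqref{eq:time} is linear in $n$; it makes no claim about algorithms that are
given enough time to read all of a dense $Q^0_i$.

Let $N$ and $L$ be large integers. Put $S=\{0,\dots,N-1\}^{11}$, $R=11N^2$ and
$\phi(s)=(1,s,\|s\|^2)\in\bR^{13}$, where norms in this section are Euclidean. We
build an instance $I$ with many small blocks and one large block.

For $1\le j\le11$ and $1\le l<N$ there is a singleton block with indicator
$z_{jl}$, whose continuous variable is not used. The 11 combinatorial constraints
are $\sum_lz_{jl}\le1$. A vector $z$ satisfying them \emph{selects} the point
$s\in S$ with $s_j=\sum_llz_{jl}$. Since $\|s\|^2=\sum_{j,l}l^2z_{jl}$, we have
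$\phi(s)=\Phi(z)$ for an affine map $\Phi$.

The large block has variables $\tau\in[0,1]^{13}$ and, for each $s\in S$,
$\mu_s\in[0,1]$ and $\xi_s\in[0,1]^L$. The mixed-integer constraints are
$R\tau=\Phi(z)$, written as 26 inequalities. To meet Assumption \ref{as}, each is
divided by a number that is $O(N^3)$. Writing $\bar\xi$ for the mean of the entries
of $\xi\in\bR^L$, the objective is
\[
N^6\Big\|R\tau-\sum_{s\in S}\lambda_s\phi(s)\Big\|^2+\sum_{s\in S}\psi(\xi_s),
\qquad \lambda_s=\frac{\mu_s}2+\bar\xi_s,\qquad
\psi(\xi)=\bar\xi^{\,2}+\sum_{h=1}^L(\xi_h-\bar\xi)^2 .
\]
Take $\epsilon=N^{-7}$. Then $m=37$, $|B|=O(N)$ and $|B|/\epsilon=O(N^8)$. So
Lemma \ref{le:lower} follows from the next result.

\begin{LE}
For large $N$, and $L$ large in terms of $N$, a deterministic algorithm with
guarantees (a)--(c) and running time \eqref{eq:time} makes $\Omega(N^9)$ calls
on $I$.
\end{LE}

\begin{proof}
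For $s^*\in S$ and $h<h'$, let $I'=I'(s^*,h,h')$ be obtained from $I$ by
subtracting $\frac12\xi_{s^*h}\,\xi_{s^*h'}$ from the objective. This changes one
symmetric pair of matrix entries. Every entry of $\xi\in\bR^L$ satisfies
$\xi_h^2\le2\bar\xi^{\,2}+2(\xi_h-\bar\xi)^2\le2\psi(\xi)$. Hence the quadratic
form $\psi(\xi)-\frac12\xi_h\xi_{h'}$ is nonnegative, and $I'$ is a convex
instance. Its optimal value is at most $1/8$: select $s^*$, switch the large block
on, and take $\tau=\phi(s^*)/R$, $\mu_{s^*}=1$,
$\xi_{s^*}=(\frac12,\dots,\frac12)$, with all other $\mu_s,\xi_s$ zero.

\smallskip
\emph{Step 1. A correct output for $I'$ selects $s^*$.} Suppose it selects
$\hat s\ne s^*$. Its objective value is a sum of nonnegative terms and, by (a), is
at most $1/8$. Therefore $\|R\tau-\sum_s\lambda_s\phi(s)\|\le N^{-3}$ and
$\lambda_{\hat s}\le\frac12+8^{-1/2}<0.9$. By (c),
$\|R\tau-\phi(\hat s)\|=O(N^3\cdot N\epsilon)=O(N^{-3})$. The vector
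$\pi=(1-\|\hat s\|^2,\,2\hat s,\,-1)$ has norm $O(N^2)$, and
$\pi^T\phi(s)=1-\|s-\hat s\|^2$ equals $1$ at $\hat s$ and is nonpositive elsewhere
on $S$. Thus
\[
\lambda_{\hat s}\ \ge\ \pi^T\sum_s\lambda_s\phi(s)\ \ge\ 1-O(1/N),
\]
a contradiction for large $N$.

\smallskip
\emph{Step 2. A solution returned for the large block of $I$ has $\xi_s\ne0$ for
only $O(N^2)$ points $s$.} The rows do not involve $\mu$ or $\xi$. Comparison with
$\mu=0$, $\xi=0$ gives $\|R\tau-\sum_s\lambda_s\phi(s)\|\le\|R\tau\|$, and the
first coordinate yields $\sum_s\lambda_s\le2\|R\tau\|=O(N^2)$. If $\xi_s\ne0$ then
$\mu_s=1$. Otherwise we could scale $\xi_s$ down slightly and raise $\mu_s$,
keeping $\lambda_s$ fixed and lowering $\psi(\xi_s)$. So $\xi_s\ne0$ implies
$\lambda_s\ge\frac12$, and the claim follows.

\smallskip
\emph{Step 3.} For fixed $N$ the bound \eqref{eq:time} is $O(L)$; choose $L$ so
that the running time is less than $\binom L2$. Run the algorithm on $I$. Since $I$
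is feasible, it outputs a vector, which selects some $\hat s$. Suppose it makes
fewer than $cN^9$ calls, for a small enough constant $c>0$. As $|S|=N^{11}$, Step 2
gives $s^*\ne\hat s$ with $\xi_{s^*}=0$ in every solution returned for the large
block. There are also $h<h'$ such that neither matrix entry for
$\xi_{s^*h}\,\xi_{s^*h'}$ was read.

The instances $I$ and $I'(s^*,h,h')$ have the same constraints, and their convex
objectives have the same value and gradient wherever $\xi_{s^*}=0$. So every answer
of the solver is also valid for $I'$. With these answers the algorithm runs
identically on $I'$ and selects $\hat s$, contrary to Step~1.
\end{proof}

\section{Glossary}\label{sec:glossary}

\noindent$a^r_i$. The shift that makes $f^r_i$ nonnegative; see \eqref{eq:shift}.\\
$b_r$. The integer budget of constraint $r$.\\
$\bB^r$. The blocks incident with constraint $r$.\\
$F_i$. The table \eqref{eq:table} of block $B_i$.\\
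$g^r_i$, $q_r$. The terms and right-hand side of constraint $r$, shifted and divided by $\sigma_r$.\\
$K_i$, $\cM_i$. The constraints incident with $B_i$, and the mixed-integer ones among them.\\
$m_c$, $\kappa$. The number of combinatorial constraints, and their largest support.\\
$w_r$. An upper bound on $\sum_ig^r_i$, equal to $1/\epsilon$ or $\kappa$.\\
$X_t$, $\omega$. The bag at node $t$, and the treewidth of $G$.\\
{\bf allocation, cost, scope, table}. See Definition \ref{def:table}.

\end{document}
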